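# A SHORT PROOF OF THE REFINED FUZZY SUM RULE IN SMOOTH BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the Borwein–Zhu fuzzy sum rule, including its bound on the size of the subderivatives. The setting is a uniform local minimum of a finite sum of lower semicontinuous functions, on a Banach space with an equivalent β-smooth norm or a Lipschitz β-smooth bump function. The variables are coupled by one narrow penalty of small height, and the size bound is read off from its Lipschitz constant. No limit of penalized problems is taken and no variational principle is assumed. We also recover the three general sum rules of Borwein and Zhu and their comparison theorem for Hamilton–Jacobi equations.

**Key words.** fuzzy sum rule, viscosity subderivative, bump function, uniform local minimum, comparison theorem

**AMS subject classifications.** 49J52, 49L25, 58C20

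**1. Introduction.** If a sum of smooth functions has a local minimum at $x$, their derivatives at $x$ add up to zero. A fuzzy sum rule is the substitute for this fact when the summands $f_1,\dots,f_N$ are only lower semicontinuous. It gives points $x_n$ near $x$, with $f_n(x_n)$ near $f_n(x)$, and subderivatives $x_n^*$ at these points whose sum is small. The individual $x_n^*$ may be large. Borwein and Zhu [3, Thm. 2.9], refining a result of Borwein and Ioffe [1], showed that the products

$$\|x_n^*\|\operatorname{diam}\{x_1,\dots,x_N\}$$

can nevertheless be made small. They assume a smooth equivalent norm and a uniform lower semicontinuity condition. The aim of this note is a simpler proof of their theorem.

The original proof adds the penalty $t\sum_{n,m}\|y_n-y_m\|^2$ to $\sum_n f_n(y_n)$ and applies the Borwein–Preiss principle [2] along a sequence $t\to\infty$. A separate lemma, modelled on [6, Lem. 3.1], identifies the limit of the penalized infima. It also yields the size bound, by comparing the problems with parameters $t$ and $t/2$. The Fréchet-smooth treatment in [4, §§3.2–3.3] passes through Zhu's nonlocal sum rule [17], which rests on the same penalization. Lassonde [12, 13] isolated the notion of a uniform minimum and derived sum rules from a basic rule with a convex Lipschitz summand, using penalization and Ekeland's principle. The recent decoupling results [10, 11] likewise start from Ekeland's principle and a Lipschitz sum rule. For a textbook treatment with one Lipschitz summand, see [5, Lem. 17.9].

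Our proof rests on the observation that the penalty can be *uniformly small*. Near $x$, lower semicontinuity prevents each $f_n$ from dropping by as much as $\eta$. Separating the variables therefore gains less than $N\eta$. An inverted bump of height $N\eta$ and width $\delta$ then holds them within distance $2\delta$ of each other, however small $\delta$ is. Its slope is of order $\eta/\delta$, so slope times distance is of order $\eta$. This is the size bound. The inequality that confines the variables also controls the values $f_n(x_n)$. Thus the penalization lemma, the sequence of penalized problems and the convergence argument for the values all disappear. It remains to make a single infimum attained, which we do in a few lines with further copies of the same bump.

Two ingredients are classical. Bump penalties, with a height set by global bounds on the solutions, occur in the comparison arguments of Crandall and Lions [7] and of Deville, Godefroy and Zizler [8]. The attainment step, Lemma 2.5, is a form of the variational principle of [8], proved by the iteration of [2]; see also [14, 15]. What we have not found elsewhere is the use of a penalty whose height is set by lower semicontinuity to obtain the refined rule. The proof covers spaces with a Lipschitz smooth bump at no extra cost. In [3, Rem. 2.14] that extension uses an additional lemma and a second variational principle.

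The sum rule is Theorem 2.6, and Lemma 2.5 is the only auxiliary result that it uses. Theorem 2.8 recovers [3, Thms. 2.10–2.12]. In §3 the same penalty gives a direct proof of the comparison theorem [3, Thm. 3.2].

**2. Bump penalties and fuzzy sum rules.** Throughout, $X$ is a real Banach space, $B$ is its closed unit ball, and $X^N$ carries the maximum norm. Balls have positive radius, and lower semicontinuous functions take values in $(-\infty,+\infty]$.

Fix a *bornology* $\beta$, that is, an upward directed family of closed bounded symmetric sets which covers $X$ and is stable under scalar multiples. It is *convex* if it contains the closed convex hulls of its members. Write $X^*_\beta$ for the dual with the topology of uniform convergence on members of $\beta$. A function $g$ has *β-derivative* $\nabla g(x)\in X^*$ if

$$t^{-1}\big(g(x+th)-g(x)\big)\to\langle\nabla g(x),h\rangle\qquad(t\to0),$$

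uniformly for $h$ in each member of $\beta$. It is *β-smooth* on an open set if $\nabla g$ exists there and is continuous into $X^*_\beta$. For a norm, this is required away from the origin.

DEFINITION 2.1. Let $f$ be lower semicontinuous and finite at $x$. The set $D_\beta f(x)$ of *β-viscosity subderivatives* consists of all $\nabla g(x)$, where $g$ is locally Lipschitz, $g$ is β-smooth near $x$, and $f-g$ has a local minimum at $x$.

DEFINITION 2.2 (cf. [3, 12]). Let $f_1,\dots,f_N$ be lower semicontinuous and finite at $x$. We call $x$ a *uniform local minimum* of $(f_1,\dots,f_N)$ if, for some closed ball $E$ centered at $x$,

$$\sum_{n=1}^N f_n(x)\le\lim_{\delta\downarrow0}\ \inf\Big\{\sum_{n=1}^N f_n(y_n): y_n\in E,\ \operatorname{diam}\{y_1,\dots,y_N\}\le\delta\Big\}.\tag{1}$$

*Remark 2.3.* In [3], the family is called *uniformly lower semicontinuous on $E$* if (1) holds with $\inf_E\sum f_n$ on the left. The hypothesis of [3, Thm. 2.9], as used in the opening lines of its proof, is that this holds on a ball $E$ about $x$ on which $x$ minimizes the sum. That is equivalent to (1). The two conditions must refer to the same ball, as Example 2.9 shows.

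The following familiar criteria (cf. [3, Prop. 2.7]) are needed only for Theorem 2.8.

PROPOSITION 2.4. *Let $f_1,\dots,f_N$ be lower semicontinuous, and let their sum have a finite local minimum at $x$. This minimum is uniform if, on some closed ball $E$ centered at $x$, either*

(a) *all but one of the functions are uniformly continuous, or*

(b) *one of the functions has compact sublevel sets.*

*Proof.* Let $f_1$ be the distinguished function. Shrink $E$ so that $x$ minimizes the sum on $E$ and each $f_n$ is bounded below there. If (1) fails, there are $\sigma>0$ and tuples $y^k\in E^N$, with diameters tending to $0$, such that $\sum f_n(y^k_n)\le\sum f_n(x)-\sigma$.

In case (a), it follows that $\sum f_n(y_1^k)<\sum f_n(x)$ for large $k$. In case (b), the values $f_1(y_1^k)$ are bounded above. Along a subsequence all the $y_n^k$ therefore converge to one point $y\in E$, and $\sum f_n(y)\le\sum f_n(x)-\sigma$. Both conclusions contradict minimality. □

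**From now on we assume that $X$ has an equivalent β-smooth norm or, more generally, a Lipschitz β-smooth bump function $b$.** A bump function is a nonzero function with bounded support. A smooth norm $|\cdot|$ gives the bump $\theta(|\cdot|)$, where $\theta\in C^1(\mathbb R)$ equals $1$ near $0$ and vanishes on $[1,\infty)$.

After translating and rescaling, $b(0)=1$ and $b(y)=0$ for $\|y\|\ge1$. Then $\rho:=(1-b)^2$ is bounded, β-smooth and Lipschitz with some constant $L$, and

$$\rho\ge0,\qquad\rho(0)=0,\qquad\rho(y)<1\ \Longrightarrow\ \|y\|<1.\tag{2}$$

For $c,s>0$, the function $c\rho(\cdot/s)$ has Lipschitz constant $Lc/s$.

We also use termwise differentiation: a convergent series of β-smooth functions with summable Lipschitz constants is β-smooth. Indeed, its tails have Lipschitz constants tending to $0$, so their difference quotients are uniformly small on bounded sets of directions. Moreover, the series of derivatives converges uniformly in norm.

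LEMMA 2.5. *Let $F$ be lower semicontinuous on $X^N$, let $r>0$, and suppose that $F(a)<\inf F+r^2$. Then there are $z\in X^N$ and β-smooth, $2Lr$-Lipschitz functions $\varphi_1,\dots,\varphi_N$ on $X$ such that $\|z-a\|<2r$, $F(z)\le F(a)$, and $z$ minimizes*

$$G(y):=F(y)+\sum_{n=1}^N\varphi_n(y_n).$$

*Proof.* Put $r_k=2^{-k}r$, $F_0=F$ and $z^0=a$. Given $F_k$ and $z^k$ with $F_k(z^k)<\inf F_k+r_k^2$, let

$$F_{k+1}(y):=F_k(y)+r_k^2\sum_{n=1}^N\rho\Big(\frac{y_n-z_n^k}{r_k}\Big).$$

Choose $z^{k+1}$ so that $F_{k+1}(z^{k+1})$ is less than $\inf F_{k+1}+r_{k+1}^2$ and at most $F_{k+1}(z^k)=F_k(z^k)$. Then

$$F_{k+1}(z^{k+1})\le F_k(z^k)<F_k(z^{k+1})+r_k^2,$$

so $\|z^{k+1}-z^k\|<r_k$ by (2). Hence $z^k$ converges to some $z$ with $\|z-a\|<2r$.

The functions $\varphi_n:=\sum_{k\ge0}r_k^2\rho((\cdot-z_n^k)/r_k)$ are β-smooth with Lipschitz constant $\sum_k Lr_k=2Lr$, and $F_k\uparrow G$. For $j\le k$,

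$$F_j(z^k)\le F_k(z^k)\le\min\{F(a),\ \inf G+r_k^2\}.$$

Let $k\to\infty$, using the lower semicontinuity of $F_j$, and then let $j\to\infty$. This gives $F(z)\le G(z)\le\min\{F(a),\inf G\}$. □

We can now prove the refined sum rule.

THEOREM 2.6 (Borwein–Zhu). *Let $X$ have an equivalent β-smooth norm or a Lipschitz β-smooth bump function. Let $f_1,\dots,f_N$ be lower semicontinuous, with a uniform local minimum at $x$. For every $\varepsilon>0$ there are $x_n\in X$ and $x_n^*\in D_\beta f_n(x_n)$ such that, for $n=1,\dots,N$,*

$$\|x_n-x\|<\varepsilon,\qquad|f_n(x_n)-f_n(x)|<\varepsilon,\qquad\|x_n^*\|\operatorname{diam}\{x_1,\dots,x_N\}<\varepsilon,\tag{3}$$

*and*

$$\Big\|\sum_{n=1}^Nx_n^*\Big\|<\varepsilon.$$

*Proof.* We may assume that $x=0$ and $f_n(0)=0$ for all $n$. Fix $\eta>0$. By lower semicontinuity, choose $r\in(0,\eta)$ such that every $f_n>-\eta$ on $2rB$ and $2rB\subset E$. By (1), choose $\delta\in(0,1)$ such that

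$$\sum_{n=1}^N f_n(y_n)>-\frac{r^2}{2}\quad\text{whenever all }y_n\in2rB\text{ and }\operatorname{diam}\{y_1,\dots,y_N\}\le2\delta.\tag{4}$$

Put $\psi:=N\eta\,\rho(\cdot/\delta)$ and define a lower semicontinuous function by

$$F(y):=\sum_{n=1}^Nf_n(y_n)+\sum_{n=2}^N\psi(y_n-y_1)\quad\text{on }(2rB)^N,\qquad F:=+\infty\quad\text{elsewhere}.$$

Suppose that $F(y)\le0$. The positive numbers $f_n(y_n)+\eta$ and the nonnegative numbers $\psi(y_n-y_1)$ then have total at most $N\eta$. In particular $\psi(y_n-y_1)<N\eta$, so $\|y_n-y_1\|<\delta$ by (2). Thus

$$F(y)\le0\quad\Longrightarrow\quad\operatorname{diam}\{y_1,\dots,y_N\}\le2\delta\ \text{ and }\ |f_n(y_n)|<N\eta\ \text{ for all }n.\tag{5}$$

By (4) and (5), $\inf F\ge-r^2/2$. Since $F(0)=0$, Lemma 2.5 applies with $a=0$. It gives functions $\varphi_n$ and a point $z=(x_1,\dots,x_N)$ with $\|x_n\|<2r$ and $F(z)\le0$.

Vary one coordinate of $z$ at a time. Since $x_n$ is interior to $2rB$, the function $f_n+h_n$ has a local minimum at $x_n$, where

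$$h_1:=\varphi_1+\sum_{m=2}^N\psi(x_m-\cdot),\qquad h_n:=\varphi_n+\psi(\cdot-x_1)\quad(n\ge2).$$

Each $h_n$ is β-smooth with Lipschitz constant at most $2L\eta+N^2L\eta/\delta$. Hence $x_n^*:=-\nabla h_n(x_n)$ belongs to $D_\beta f_n(x_n)$, and by (5),

$$\|x_n^*\|\operatorname{diam}\{x_1,\dots,x_N\}\le\Big(2L\eta+\frac{N^2L\eta}{\delta}\Big)2\delta\le(4+2N^2)L\eta.$$

The derivatives of $\psi$ cancel in the sum, so

$$\Big\|\sum_{n=1}^N x_n^*\Big\|=\Big\|\sum_{n=1}^N\nabla\varphi_n(x_n)\Big\|\le2NL\eta.$$

Finally, $\|x_n\|<2\eta$, and $|f_n(x_n)|<N\eta$ by (5). All four bounds are less than $\varepsilon$ when $\eta$ is small. □

*Remark 2.7.* Lower semicontinuity fixes the height of the penalty, and condition (1) fixes its width. We have no control over the width, and we need none, because it cancels in the size bound.

The general sum rules follow by adjoining one more function, essentially as in [1, 3]. We write $x^*\in\partial_\beta f(x)$ if, for every $K\in\beta$,

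$$\liminf_{t\downarrow0}\ \inf_{h\in K}\Big(\frac{f(x+th)-f(x)}{t}-\langle x^*,h\rangle\Big)\ge0.$$

THEOREM 2.8. *Let $X$ be as in Theorem 2.6. Let $f_1,\dots,f_N$ be lower semicontinuous and finite at $x$, and put $f=\sum f_n$. Assume one of the following:*

(i) *$x^*\in D_\beta f(x)$, and $V$ is a weak-star neighbourhood of $0$;*

(ii) *$\beta$ is convex, $x^*\in\partial_\beta f(x)$, and $V$ is a weak-star neighbourhood of $0$;*

(iii) *all but one of the $f_n$ are uniformly continuous near $x$, $x^*\in D_\beta f(x)$, and $V$ is a neighbourhood of $0$ in $X^*_\beta$.*

*Then for every $\varepsilon>0$ there are $x_n\in X$ and $x_n^*\in D_\beta f_n(x_n)$ satisfying (3) and $x^*\in\sum_{n=1}^Nx_n^*+V$.*

*Proof.* In cases (i) and (ii), choose a finite-dimensional subspace $Y$ and $\tau\in(0,\varepsilon)$ such that $V$ contains every functional of norm at most $2\tau$ on $Y$. For small $h\in Y$,

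$$f(x+h)\ge f(x)+\langle x^*,h\rangle-\tau\|h\|.$$

In case (i), this holds because Gâteaux and Fréchet differentiability agree for locally Lipschitz functions in finite dimensions. In case (ii), it holds because $B\cap Y$ lies in a member of $\beta$.

Let $f_0(y):=\tau\|y-x\|-\langle x^*,y\rangle$ on $x+Y$, and $f_0:=+\infty$ elsewhere. By Proposition 2.4(b), we may apply Theorem 2.6 to $(f_0,\dots,f_N)$ with tolerance $\tau$. Since $f_0+x^*$ is $\tau$-Lipschitz on $x+Y$, the functional $x_0^*+x^*$ has norm at most $\tau$ on $Y$. Therefore

$$x^*-\sum_{n=1}^Nx_n^*=(x^*+x_0^*)-\sum_{n=0}^Nx_n^*\tag{6}$$

belongs to $V$.

In case (iii), let $f_0:=-g$, where $g$ is the function associated with $x^*$ in Definition 2.1. By Proposition 2.4(a), Theorem 2.6 again applies with any tolerance $\tau\in(0,\varepsilon)$. For small $\tau$ we have $x^*+x_0^*=\nabla g(x)-\nabla g(x_0)$. Hence (6) tends to $0$ in $X^*_\beta$ as $\tau\to0$, and so eventually lies in $V$. □

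Some uniformity assumption is needed in Theorem 2.6 when $X$ is infinite dimensional [16]. The next example shows that uniform lower semicontinuity on a ball unrelated to the minimum is not enough. It justifies the reading of [3, Def. 2.6] adopted in Remark 2.3.

*Example 2.9.* Let $X=c_0$, which has an equivalent Fréchet smooth norm [9], and let $(e_k)$ be its usual basis. The closed subspaces

$$M_1=\{y:y(2k-1)=y(2k)\text{ for all }k\ge1\},\qquad M_2=\{y:y(2k)=y(2k+1)\text{ for all }k\ge1\}$$

meet only at $0$. Set $f_1(y)=y(1)$ on $M_1\cap B$ and $f_2=0$ on $M_2\cap B$. Give both functions the value $-1$ at $2e_1$ and the value $+\infty$ at all remaining points.

Both functions are lower semicontinuous and attain their global minima at $2e_1$. The pair is thus uniformly lower semicontinuous on every closed ball containing $2e_1$. Also, $f_1+f_2$ has a local minimum at $0$.

Now let $\|x_n\|<1$ and $x_n^*\in D_\beta f_n(x_n)\subset\ell_1$. Then $x_1^*-e_1^*$ annihilates every $e_{2k-1}+e_{2k}$, while $x_2^*$ annihilates $e_1$ and every $e_{2k}+e_{2k+1}$. The coordinates of $x_1^*+x_2^*$ therefore add up to $1$, and $\|x_1^*+x_2^*\|\ge1$.

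**3. Comparison of viscosity solutions.** The size bound was introduced in [3] to treat the equation

$$\gamma u+H(x,Du)=0,\qquad\gamma>0.\tag{7}$$

DEFINITION 3.1 (see [3, 8]). An upper semicontinuous $u:X\to\mathbb R$ is a *β-viscosity subsolution* of (7) if $\gamma u(x)+H(x,p)\le0$ whenever $-p\in D_\beta(-u)(x)$. A lower semicontinuous $v:X\to\mathbb R$ is a *β-viscosity supersolution* if $\gamma v(x)+H(x,p)\ge0$ whenever $p\in D_\beta v(x)$.

A penalty of small height proves the comparison theorem directly, without a sum rule. The uniform continuity of $u$ and $v$ assumed in [3, Thm. 3.2] is not needed. In the Fréchet-smooth case this is known from the nonlocal sum rule; see [4, §3.2].

THEOREM 3.2. *Let $X$ be as in Theorem 2.6. Suppose that $H:X\times X^*\to\mathbb R$ satisfies*

$$|H(x_1,p_1)-H(x_2,p_2)|\le\omega(x_1-x_2,p_1-p_2)+M\max(\|p_1\|,\|p_2\|)\,\|x_1-x_2\|$$

*for all $x_i,p_i$, where $M>0$ and $\omega$ is continuous on $X\times X^*_\beta$ with $\omega(0,0)=0$. Let $u$ be a β-viscosity subsolution of (7) that is bounded above, and let $v$ be a β-viscosity supersolution that is bounded below. Then $u\le v$.*

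*Proof.* Let

$$m:=\lim_{\delta\downarrow0}\ \inf\{v(y_1)-u(y_2):\|y_1-y_2\|\le\delta\}.$$

This number is finite and at most $\inf(v-u)$, so it suffices to show that $m\ge0$. Given $\eta\in(0,1)$, choose $\delta\in(0,\eta)$ for which the displayed infimum exceeds $m-\eta$. Put $\psi:=2\eta\rho(\cdot/\delta)$ and

$$F(y_1,y_2):=v(y_1)-u(y_2)+\psi(y_2-y_1)\quad\text{if }\|y_1-y_2\|\le\delta,$$

with $F:=+\infty$ otherwise. Then $F$ is lower semicontinuous and bounded below. Also $\inf F\le m$, because $\psi(y)\to0$ as $y\to0$.

Apply Lemma 2.5 with $r=\eta$ at any point $a$ with $F(a)<\inf F+\eta^2$. We obtain $\varphi_1,\varphi_2$ and a point $(x_1,x_2)$ with $F(x_1,x_2)<m+\eta$. Hence $\psi(x_2-x_1)<2\eta$, so $\|x_1-x_2\|<\delta$ and the constraint is inactive. Set

$$q:=\nabla\psi(x_2-x_1),\qquad p_1:=q-\nabla\varphi_1(x_1),\qquad p_2:=q+\nabla\varphi_2(x_2).$$

Varying one coordinate at a time gives $p_1\in D_\beta v(x_1)$ and $-p_2\in D_\beta(-u)(x_2)$. Moreover,

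$$\|p_1-p_2\|\le4L\eta,\qquad\|p_i\|\,\|x_1-x_2\|\le\Big(\frac{2L\eta}{\delta}+2L\eta\Big)\delta\le4L\eta.$$

The two viscosity inequalities now yield

$$\gamma(m+\eta)\ge\gamma\big(v(x_1)-u(x_2)\big)\ge H(x_2,p_2)-H(x_1,p_1)\ge-\omega(x_1-x_2,p_1-p_2)-4ML\eta.$$

Letting $\eta\to0$ gives $m\ge0$. □
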